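# Closed-Form Value Function Approximations for Dynamic Home Care Routing and Scheduling with Rejection, Diversion, and Overtime

Claude

*Autonomous unpublished manuscript*

*A Preprint – January 2027*

## Abstract

Approximate linear programming yields good policies for the dynamic routing and scheduling of home care visits. However, the optimal parameters of the *approximate linear program* (ALP) have been known only for a lightly loaded nurse who rejects no referral, works no overtime, and spends the same time on every visit. This paper solves the ALP without these restrictions. We prove that it reduces exactly to one price per service type and region, together with one price for the nurse's day. For equal service times, we give the optimal prices in closed form at every demand level and for all rejection, diversion, overtime, and travel costs. For unequal service times, the formula scaled by a sharp constant $\kappa<1.692$ is feasible and attains at least the optimal value of the instance with demand divided by $\kappa$. Exact solution is then NP-hard, but one linear program of pseudo-polynomial size achieves it. We also settle the two reduction heuristics proposed for this ALP: one is always exact, and the other can lose an unbounded factor.

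## 1 Introduction

A home care provider decides every day which referrals to accept, when to start their care, which visits to hand to an on-call nurse, and how to route the rest. Each accepted referral commits the provider to a series of visits of uncertain length.

Khorasanian, Patrick, and Sauré (2024), hereafter KPS, formulated the single-nurse problem as a *Markov decision process* (MDP) and derived a policy from an affine ALP. Their main theorem gives the optimal ALP parameters when all referrals are accepted, overtime is forbidden, diversion is much more expensive than travel, travel times are symmetric, service times are equal, and a load condition holds. In that regime the nurse has spare capacity, so the parameters reflect travel costs alone.

For the general problem, KPS proposed two reductions inspired by their formula. They tested the reductions numerically and left their exactness unproved.

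### 1.1 Our contribution

We solve the ALP of the general problem.

- **Structure.** The ALP reduces exactly to visit prices and a day price. With positive weights, every optimal solution has this form (Theorem 1).
- **Equal service times.** A closed form is optimal without any of the other five hypotheses listed above (Theorem 2(a)). It contains the KPS formula and determines exactly when that formula is optimal (Proposition 1).
- **Arbitrary service times.** The closed form has a sharp guarantee (Theorem 2(b) and (c)). The exact optimum can be computed in pseudo-polynomial time, but not in polynomial time unless P = NP (Propositions 2 and 3).
- **The two heuristics.** The two-index reduction is always exact. The one-dimensional reduction is exact for equal service times or for radially symmetric demand on the circular grid, and we find its worst case otherwise (Proposition 4).

Like the theorem of KPS, these results concern the ALP. They do not assert that its policy is optimal for the MDP.

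### 1.2 Related literature

The ALP approach goes back to Schweitzer and Seidmann (1985) and de Farias and Van Roy (2003). Patrick et al. (2008) obtained closed-form parameters for patient scheduling without routing by matching a primal solution with a dual one. KPS used the same method. To our knowledge, their theorem is the strongest earlier result on the present model, and the dependence of our parameters on the day and visit indexes is the one they identified.

Tong and Topaloglu (2014) and Vossen and Zhang (2015) reduced ALPs in revenue management by aggregating dual variables, an idea that also underlies Theorem 1. Vossen et al. (2022) studied ALPs for capacity allocation over a rolling horizon. Li et al. (2026) gave a general method for selecting state-relevance weights. These papers do not solve the home care ALP.

We borrow three further ideas. Charging each visit a share of a round trip gives the radial bound of Haimovich and Rinnooy Kan (1985). Our constant $\kappa$ is a partial sum of the series for Harmonic bin packing (Lee and Lee 1985, Galambos 1988), and Lemma EC.1 adapts their weighting argument. The network in Proposition 2 is a standard relaxation in routing (Christofides et al. 1981, de Lima et al. 2022), which turns out to be exact here.

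### 1.3 Paper structure

Sections 2 and 3 recall the problem and the MDP. Section 4 reduces the ALP, and Section 5 gives the closed form. Section 6 treats the reduction techniques, Section 7 works through two examples, and Section 8 concludes. The theorems are proved in Sections EC.1 and EC.2 of the electronic companion.

## 2 Problem description

A nurse based at depot $0$ serves regions $l=1,\dots,L$. Travel times $d_{ll'}$ between distinct locations are positive and satisfy the triangle inequality. They need not be symmetric. Let $D_l=d_{0l}+d_{l0}$.

The main example is the *circular grid* of KPS. It has Manhattan distances, the depot at the origin, and regions centered at $(\pm(i+\frac12),\pm(i'+\frac12))$ for integers $i,i'\ge0$ with $i+i'<L^*$. *Ring* $u$ consists of the $4u$ regions at distance $u=i+i'+1$ from the depot.

A patient of type $k=1,\dots,K$ needs a visit of length $e_k>0$ every $h_k$ days, up to $J_k$ times. The first visit must take place within $T_k$ days. After $j$ visits, another is needed with probability $p_{k,j+1}$. We call a pair $kl$ a *class*, and denote its mean daily number of referrals by $\lambda_{kl}$.

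The shift length is $\chi$, the overtime limit is $\chi'\ge0$, and $D_l+e_k\le\chi$ for every class. A rejection costs $R_k$, a diverted visit $Z_k$, a unit of overtime $U$, and a unit of travel time $Q$. These costs are arbitrary nonnegative numbers. We also allow $R_k=\infty$, meaning that rejection is forbidden. The discount factor is $\gamma\in(0,1)$.

## 3 MDP formulation

### 3.1 State space

In state $s=(x,y)$, the integer $y_{kl}\ge0$ counts new referrals. The integer $x_{tklj}\ge0$ counts patients who have had $j$ visits and whose next visit is on day $t$. The pair $(t,j)$ ranges over

$$I_k=\{(t,0):1\le t<T_k\}\cup\{(t,j):1\le t\le h_k,\ 1\le j<J_k\}.$$

Variables and parameters indexed outside $I_k$ are zero. Each state variable has a finite upper bound.

### 3.2 Action set and cost function

An action rejects $r_{kl}$ referrals and assigns $n_{tkl}$ to day $t$, where $y_{kl}=r_{kl}+\sum_{t=1}^{T_k}n_{tkl}$. Of the $v_{kl}=n_{1kl}+\sum_jx_{1klj}$ visits due today, it diverts $z_{kl}$. The remaining visits form the nurse's *workload* $m=v-z$.

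Let $q(m)$ be the length of a shortest closed route from the depot through the regions served by $m$. Define

$$\ell(m)=q(m)+\sum_{kl}e_km_{kl},\qquad C(m)=Qq(m)+U(\ell(m)-\chi)^+.$$

The workload must belong to $\mathcal W=\{m\in\mathbb Z_{\ge0}^{KL}:\ell(m)\le\chi+\chi'\}$. The cost of action $a$ is

$$c(s,a)=\sum_{kl}(R_kr_{kl}+Z_kz_{kl})+C(m).$$

Longer routes and unused overtime add cost without changing the transition, so we omit them. By the triangle inequality, deleting visits preserves membership in $\mathcal W$ and does not increase $C$. Also, $q(m)\ge D_l$ for every region $l$ served by $m$.

### 3.3 State transition

Only the expected next state enters the ALP. For $(t,j)\in I_k$, it is

$$\mathbb E[X'_{tklj}]=\begin{cases}
x_{t+1,kl,0}+n_{t+1,kl},& j=0,\\
x_{t+1,klj},& j\ge1,\ t<h_k,\\
p_{k,2}(x_{1kl0}+n_{1kl}),& j=1,\ t=h_k,\\
p_{k,j+1}x_{1,kl,j-1},& j\ge2,\ t=h_k.
\end{cases}\tag{1}$$

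## 4 ALP approach

### 4.1 ALP formulation

Given nonnegative weights $\mathbb E_\alpha[X_{tklj}]$ and $\mathbb E_\alpha[Y_{kl}]$, the ALP of KPS is

$$\begin{aligned}
\max_{\eta\in\mathbb R,\ \tau,\rho\ge0}\quad&\eta+\sum_{tklj}\tau_{tklj}\mathbb E_\alpha[X_{tklj}]+\sum_{kl}\rho_{kl}\mathbb E_\alpha[Y_{kl}]\\
\text{s.t.}\quad&(1-\gamma)\eta+\sum_{tklj}\tau_{tklj}\big(x_{tklj}-\gamma\mathbb E[X'_{tklj}]\big)+\sum_{kl}\rho_{kl}(y_{kl}-\gamma\lambda_{kl})\le c(s,a)\quad\forall(s,a).
\end{aligned}\tag{2}$$

We call $1-\gamma$ times the objective the *daily value*, and write $V$ for its maximum. For $0<\mu\le1$, let $V(\mu)$ be the maximum when the demand is scaled by $\mu$, meaning that all referral rates and weights are multiplied by $\mu$.

Put

$$\xi_{tklj}=(1-\gamma)\mathbb E_\alpha[X_{tklj}],\qquad\Lambda_{kl}=(1-\gamma)\mathbb E_\alpha[Y_{kl}]+\gamma\lambda_{kl},\qquad\Gamma_{kl}=\Lambda_{kl}+\sum_{tj}\xi_{tklj}.$$

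The proof in KPS lets the upper bounds on the state variables tend to infinity. We assume throughout only that the bounds for class $kl$ are at least

$$(\chi+\chi')/e_k+(J_k+1)\Gamma_{kl}+3.\tag{3}$$

### 4.2 An equivalent model in prices

The expected discounted number of remaining visits, when visit $j+1$ is due today, is given by

$$G_{k,J_k}=0,\qquad G_{kj}=1+\gamma^{h_k}p_{k,j+2}G_{k,j+1}\quad(0\le j<J_k).\tag{4}$$

Define

$$g_k=\gamma^{T_k-1}G_{k0},\qquad b_{kl}=\sum_{tj}\gamma^{t-1}G_{kj}\xi_{tklj},\qquad f_{kl}(\theta)=b_{kl}\theta+\Lambda_{kl}\min\{R_k,g_k\theta\}.$$

Each $f_{kl}$ is concave and nondecreasing, with $f_{kl}(0)=0$. The reduced model is

$$\max_{\theta,\omega}\Big\{\sum_{kl}f_{kl}(\theta_{kl})-\omega:\quad0\le\theta_{kl}\le Z_k\ \ \forall kl,\qquad\theta\cdot m\le\omega+C(m)\ \ \forall m\in\mathcal W\Big\}.\tag{5}$$

A pair $(\theta,\omega)$ defines ALP parameters through

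$$\tau_{tklj}=\gamma^{t-1}G_{kj}\theta_{kl},\qquad\rho_{kl}=\min\{R_k,g_k\theta_{kl}\},\qquad\eta=\frac{\gamma\sum_{kl}\rho_{kl}\lambda_{kl}-\omega}{1-\gamma}.\tag{6}$$

**Theorem 1.**

*(a) Formula (6) maps each feasible solution of (5) to a feasible solution of the ALP whose daily value equals its objective in (5). The optimal value of (5) is $V$.*

*(b) If $J_k\ge2$ for all $k$ and all weights are positive, then every optimal ALP solution is the image under (6) of an optimal solution of (5).*

The proof is in Section EC.1. Here $\theta_{kl}$ is the price of a visit and $\omega$ is the price of the nurse's day. A visit cannot be priced above its diversion cost, and no workload may earn more than its cost plus the price of the day.

## 5 A closed-form solution for the general problem

Suppose that the nurse devotes a day to class $kl$. The largest possible numbers of visits without and with overtime are

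$$M_{kl}=\lfloor(\chi-D_l)/e_k\rfloor,\qquad\bar M_{kl}=\lfloor(\chi+\chi'-D_l)/e_k\rfloor.$$

Making $i$ visits costs $C_{kl}(i)=QD_l+U(D_l+ie_k-\chi)^+$. For $\omega\ge0$, define

$$\phi_{kl}(\omega)=\min\Big\{\frac{\omega+C_{kl}(i)}{i}:\ i\in\{M_{kl},\ \min(M_{kl}+1,\bar M_{kl}),\ \bar M_{kl}\}\Big\},\tag{7}$$

and let $i_{kl}(\omega)$ be the largest minimizer. The function

$$\Phi(\omega)=\sum_{kl}f_{kl}\big(\min\{Z_k,\phi_{kl}(\omega)\}\big)$$

is concave, piecewise linear, and eventually constant. Its right derivative is

$$N(\omega)=\sum_{kl:\ \phi_{kl}(\omega)<Z_k}\frac{b_{kl}+g_k\Lambda_{kl}\,\mathbf 1\{g_k\phi_{kl}(\omega)<R_k\}}{i_{kl}(\omega)}.\tag{8}$$

Thus $N$ is a nonincreasing, right-continuous step function that reaches zero.

Finally, let $\nu$ be the number of distinct service times and let $M=\min_{kl}M_{kl}\ge1$. Set

$$\sigma_1=M+1,\qquad\sigma_{i+1}=\sigma_i(\sigma_i+1),\qquad\kappa=1+\sum_{i=1}^{\nu-1}\frac1{\sigma_i}.\tag{9}$$

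For equal service times, $\kappa=1$. In all cases $\kappa<1+1/M$ and $\kappa<1+\frac12+\frac16+\frac1{42}+\dots<1.692$.

**Theorem 2.** *Consider the ALP parameters obtained through (6) from*

$$\omega^*=\min\{\omega\ge0:N(\omega)\le\kappa\},\qquad\theta^*_{kl}=\frac1\kappa\min\{Z_k,\phi_{kl}(\omega^*)\}.\tag{10}$$

*(a) If service times are equal, these parameters are optimal, and $V=\max_{\omega\ge0}\{\Phi(\omega)-\omega\}$. They are the only optimal parameters if, in addition, $N(\omega^*)<1$ and the conditions of Theorem 1(b) hold.*

*(b) For arbitrary service times, they are feasible and their daily value is at least $V(1/\kappa)$. If $N(0)\le1$, it is at least $V/\kappa$.*

*(c) For every $\nu$ and $M$, there is an instance on a circular grid with $N(0)\le1$ in which both bounds in (b) hold with equality. In that instance, replacing $\kappa$ in (10) by any number in $[1,\kappa)$ gives infeasible parameters.*

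The proof is in Section EC.2.

The solution has a direct interpretation. If a day is priced at $\omega$, then $\phi_{kl}(\omega)$ is the lowest cost per visit on a day devoted to class $kl$. The three candidates in (7) are to fill the regular shift, to add one visit that runs into overtime, and to fill the overtime as well. In (8), visits are diverted once their cost reaches $Z_k$, and referrals are rejected once their cost reaches $R_k$. The quantity $N(\omega)$ is the number of nurses needed for the remaining demand. With equal service times, the day price rises until one nurse suffices.

The number $\omega^*$ is zero or a jump point of $N$. Each class contributes at most four such points: two kinks of $\phi_{kl}$, and the solutions of $\phi_{kl}(\omega)=Z_k$ and $g_k\phi_{kl}(\omega)=R_k$. One sort therefore suffices to evaluate (10). These points do not depend on the weights, so tuning the weights in (10) amounts to comparing at most $4KL+1$ explicit parameter sets.

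**Proposition 1.** *Suppose that $R_k=\infty$, $\chi'=0$, $e_k=e$, and $Z_k>QD_l/M_{kl}$ for all $kl$. The parameters of KPS, which are (6) with $\theta_{kl}=QD_l/M_{kl}$ and $\omega=0$, are optimal if and only if $\sum_{kl}(b_{kl}+g_k\Lambda_{kl})/M_{kl}\le1$.*

*Proof.* The sum equals $N(0)$. If $N(0)\le1$, the parameters coincide with those of Theorem 2(a). Otherwise $\Phi(\omega)-\omega$ has a positive right derivative at zero, so their daily value $\Phi(0)$ is below $V$. ∎

KPS state their load condition in terms of dual variables. In their dual solution, class $kl$ has $b_{kl}+g_k\Lambda_{kl}$ visits per day on average, served $M_{kl}$ at a time. Their condition therefore reads $N(0)<1$.

## 6 Reduction techniques for the ALP

### 6.1 A two-index $\tau$ and a compact model

The first heuristic of KPS restricts $\tau$ to the form in (6). By Theorem 1, this never loses optimality. They solve the restricted model by column generation with a mixed-integer routing subproblem. That step can also be removed.

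**Proposition 2.** *Suppose that all times are integers, and let $H=\chi+\chi'$. Optimal ALP parameters can be obtained from one linear program with $O(KL+HL)$ variables and $O(HL(K+L))$ constraints.*

*Proof.* Build an acyclic network with an origin $o$, a destination $o'$, and nodes $(l,u)$ for integers $0\le u\le H$. Node $(l,u)$ means that the nurse is in region $l$ at time $u$. Use the following arcs, and delete the nodes that are unreachable from $o$.

| Arc | Reward |
|---|---|
| $o\to o'$ | $0$ |
| $o\to(l,d_{0l})$ | $-Qd_{0l}$ |
| $(l,u)\to(l',u+d_{ll'})$, for $l'\ne l$ | $-Qd_{ll'}$ |
| $(l,u)\to(l,u+e_k)$ | $\theta_{kl}$ |
| $(l,u)\to o'$, if $u+d_{l0}\le H$ | $-Qd_{l0}-U(u+d_{l0}-\chi)^+$ |

A path from $o$ to $o'$ describes a closed walk and a workload $m$. Shortcutting the walk shows that $m\in\mathcal W$ and that the path's reward is at most $\theta\cdot m-C(m)$. Conversely, each $m\in\mathcal W$ and its shortest route give a path with exactly that reward.

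The workload constraints in (5) therefore say that no path has reward above $\omega$. This holds if and only if there are node potentials $\psi$ with $\psi_o=0$ and $\psi_{o'}=\omega$ that increase along each arc by at least its reward. To linearize the objective, use variables $\rho_{kl}$ with $\rho_{kl}\le R_k$ and $\rho_{kl}\le g_k\theta_{kl}$. Then apply Theorem 1(a). ∎

The next result rules out an exact formula for arbitrary service times that can be evaluated in polynomial time, unless P = NP.

**Proposition 3.** *Computing $V$ is NP-hard, even with one region, no rejection, and no overtime.*

*Proof.* It is NP-complete to decide whether $B$ is a nonnegative integer combination of given positive integers $e_1,\dots,e_K\le B$ (Lueker 1975). Let $B^*$ be the largest such combination not exceeding $B$.

Take $d_{01}=d_{10}=Q=1$, $\chi=B+2$, $Z_k=3e_k$, $J_k=T_k=h_k=1$, and $\lambda_{k1}=\mathbb E_\alpha[Y_{k1}]=B$. Every $m\in\mathcal W$ has $m_k\le B$. Hence, for each such $m$, the objective of (5) satisfies

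$$B\sum_k\theta_k-\omega\le\sum_k(B-m_k)\theta_k+C(m)\le B\sum_kZ_k-\big(Z\cdot m-C(m)\big).$$

The smallest right-hand side is attained by $\theta=Z$ and $\omega=\max_{m\in\mathcal W}\{Z\cdot m-C(m)\}=3B^*-2$. Thus $V=3B\sum_ke_k-3B^*+2$, which determines $B^*$. ∎

### 6.2 The one-dimensional proxy

For symmetric travel times, the second heuristic of KPS merges all regions at the same distance from the depot. It adds their rates and weights, places the merged regions on a half-line, and solves the resulting ALP. Let $V^{\rm 1D}$ be the optimal daily value of this proxy, with state bounds that again satisfy (3).

**Proposition 4.**

*(a) We have $V(1/\kappa)\le V^{\rm 1D}\le V$. In particular, the proxy is exact for equal service times.*

*(b) On a circular grid, the proxy is exact for arbitrary service times if $b_{kl}$ and $\Lambda_{kl}$ depend on $l$ only through its ring.*

*(c) For every $\nu\ge2$ and $M$, there are instances on a circular grid in which $V^{\rm 1D}=V(1/\kappa)<V(\mu)$ for all $\mu>1/\kappa$, and in which $V/V^{\rm 1D}$ is arbitrarily large.*

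*Proof.* (a) Merging maps a workload $m$ to one with travel time $\max\{D_l:m_{kl}>0\}\le q(m)$. Feasible prices for the proxy therefore remain feasible, with the same objective, when copied back to the original regions. This gives $V^{\rm 1D}\le V$, as KPS observed in their Proposition 3. Formula (10) gives the same prices and objective in both models, so Theorem 2(b) gives the lower bound.

(b) Let $(\theta,\omega)$ be optimal in (5), and let $\hat\theta_{ku}$ be the average of $\theta_{kl}$ over ring $u$. By concavity, $(\hat\theta,\omega)$ has objective at least $V$ in the proxy. It remains to check the workload constraints.

We generate an outward path by Pólya's urn scheme. Choose a quadrant uniformly and start at $(i,i')=(0,0)$. At each step, increase $i$ by one with probability $(i+1)/(i+i'+2)$, and otherwise increase $i'$. Suppose that the position in ring $u$ is uniform within the quadrant. Then each region of that quadrant with $i+i'=u$ is reached next with probability $\frac1u\cdot\frac{i+i'}{u+1}=\frac1{u+1}$. By induction, the path meets each ring in a uniformly distributed region.

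Given a feasible proxy workload, place its visits for each ring in the region where the path meets that ring. Travel time, tour length, and cost are unchanged. Averaging the resulting constraints on $(\theta,\omega)$ over the random path gives the required constraint on $(\hat\theta,\omega)$.

(c) See Step 4 of Section EC.2. ∎

KPS tested exactness on instances with one service type, so part (a) explains why they observed no loss.

## 7 Numerical examples

Both examples are direct evaluations of the formulas above.

**A congested nurse.** This instance is modeled on the experiments of KPS, with times in hours. There are three rings, with round trips $1/6$, $1/3$, and $1/2$. Referrals arrive at a total rate of $2.125$ per day, spread evenly over the 24 regions. Each needs eight daily visits of length $0.5$. Let $T_1=5$, $\gamma=0.99$, $(\chi,\chi')=(8,2)$, $(R,Z,U,Q)=(20,5,2,0.1)$, $\mathbb E_\alpha[X]=0$, and $\mathbb E_\alpha[Y]=\lambda$. Then $g_1\approx7.421$, and the first steps of $N$ are as follows.

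| $\omega$ | Visits per tour in rings 1, 2, 3 | $N(\omega)$ |
|---|---|---|
| $0$ | 15, 15, 15 | 1.051 |
| $29.9/6$ | 16, 15, 15 | 1.040 |
| $29.9/3$ | 16, 16, 15 | 1.018 |
| $29.9/2$ | 16, 16, 19 | 0.908 |

Hence $\omega^*=14.95$, the optimal visit prices are approximately $(0.956,0.978,1)$, and $V\approx0.590$. The light-load formula gives prices below $0.004$ and a daily value of about $0.041$.

**Failure of the proxy.** Now measure time in minutes. Take one ring five minutes from the depot, with $\chi=480$, $\chi'=0$, $e_1=60$, and $e_2=15$. Forbid rejection, make diversion expensive, and let $b=0$. The two types arrive only in two diagonally opposite regions, one type in each, with $g_k\Lambda_{kl}$ equal to $3.5$ and $1.5$.

A tour through both regions costs as much as two separate tours. The prices $10Q/7$ and $10Q/31$ for these classes, with all other prices zero, are therefore feasible. They attain the upper bound (EC.5), so $V=170Q/31$. The proxy can combine seven long visits and three short ones at cost $10Q$, which gives $V^{\rm 1D}=5Q$. The ratio is $34/31$, compared with $\kappa=9/8$.

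## 8 Conclusions and suggestions for future research

The affine ALP for dynamic home care routing and scheduling is determined by visit prices and one price for the nurse's day. With equal service times these prices have a closed form at every load, including when rejection, diversion, and overtime are used. Unequal service times introduce a packing problem. It makes the ALP NP-hard and can invalidate the one-dimensional proxy, although an exact model of pseudo-polynomial size remains available.

Three questions remain: (i) whether the exact parameters improve the simulated policy when the proxy fails, (ii) how the closed form extends to several nurses with continuity of care, and (iii) which nonlinear basis functions admit a similar reduction.

## References

Christofides N, Mingozzi A, Toth P (1981) State-space relaxation procedures for the computation of bounds to routing problems. *Networks* 11(2):145–164.

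de Farias DP, Van Roy B (2003) The linear programming approach to approximate dynamic programming. *Operations Research* 51(6):850–865.

de Lima VL, Alves C, Clautiaux F, Iori M, Valério de Carvalho JM (2022) Arc flow formulations based on dynamic programming: Theoretical foundations and applications. *European Journal of Operational Research* 296(1):3–21.

Galambos G (1988) Notes on Lee's harmonic fit algorithm. *Ann. Univ. Sci. Budapest. Sect. Comput.* 9:121–126.

Haimovich M, Rinnooy Kan AHG (1985) Bounds and heuristics for capacitated routing problems. *Mathematics of Operations Research* 10(4):527–542.

Khorasanian D, Patrick J, Sauré A (2024) Dynamic home care routing and scheduling with uncertain number of visits per referral. *Transportation Science* 58(4). Result numbers refer to arXiv:2403.11410.

Lee CC, Lee DT (1985) A simple on-line bin-packing algorithm. *Journal of the ACM* 32(3):562–572.

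Li S, Cire AA, Diamant A, Sarhangian V (2026) Dual-based weight selection for approximate linear programming. arXiv:2608.24629.

Lueker GS (1975) Two NP-complete problems in nonnegative integer programming. Report 178, Computer Science Laboratory, Princeton University.

Patrick J, Puterman ML, Queyranne M (2008) Dynamic multipriority patient scheduling for a diagnostic resource. *Operations Research* 56(6):1507–1525.

Schweitzer PJ, Seidmann A (1985) Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications* 110(2):568–582.

Tong C, Topaloglu H (2014) On the approximate linear programming approach for network revenue management problems. *INFORMS Journal on Computing* 26(1):121–134.

Vossen TWM, You F, Zhang D (2022) Finite-horizon approximate linear programs for capacity allocation over a rolling horizon. *Production and Operations Management* 31(5):2127–2142.

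Vossen TWM, Zhang D (2015) Reductions of approximate linear programs for network revenue management. *Operations Research* 63(6):1352–1371.

# Electronic Companion

## EC.1 Proof of Theorem 1

The proof has three steps:

- *Step 1:* Show that (6) preserves feasibility and value.
- *Step 2:* Construct a random state-action pair that certifies optimality.
- *Step 3:* Perturb this pair to identify all optimal solutions.

We drop the indexes $k$ and $l$ when the class is fixed, and write $V_R$ for the optimal value of (5).

### EC.1.1 Step 1

For any $(\eta,\tau,\rho)$, put $\omega=\gamma\sum_{kl}\rho_{kl}\lambda_{kl}-(1-\gamma)\eta$. The daily value is then $\tau\cdot\xi+\rho\cdot\Lambda-\omega$, and the slack in (2) is

$$\Delta(s,a)=c(s,a)+\omega-\tau\cdot(x-\gamma\mathbb E[X'])-\rho\cdot y.$$

For each class, the following linear identity holds:

$$\sum_{(t,j)\in I}\gamma^{t-1}G_j\big(x_{tj}-\gamma\mathbb E[X'_{tj}]\big)=v-G_0\sum_{t=1}^T\gamma^{t-1}n_t.\tag{EC.1}$$

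Indeed, by (1) and (4), the coefficients on its left side are:

- $0$ for $x_{tj}$ with $t\ge2$;
- $G_j-\gamma^hp_{j+2}G_{j+1}=1$ for $x_{1j}$;
- $-\gamma^hp_2G_1=1-G_0$ for $n_1$;
- $-\gamma^{t-1}G_0$ for $n_t$ with $t\ge2$.

Whenever $\tau$ has the form in (6), substituting $v=m+z$ and $y=r+\sum_tn_t$ gives

$$\Delta(s,a)=\big[\omega+C(m)-\theta\cdot m\big]+\sum_{kl}\Big[(Z_k-\theta_{kl})z_{kl}+(R_k-\rho_{kl})r_{kl}+\sum_t(\gamma^{t-1}G_{k0}\theta_{kl}-\rho_{kl})n_{tkl}\Big].\tag{EC.2}$$

The rejection term is absent when $R_k=\infty$. If $(\theta,\omega)$ is feasible in (5) and $\rho$ is given by (6), every term is nonnegative. Moreover, $\tau\cdot\xi=b\cdot\theta$, so the daily value equals the objective of (5). Hence $V\ge V_R$.

### EC.1.2 Step 2

Write (5) as a linear program using free variables $\rho_{kl}$ with $\rho_{kl}\le R_k$ and $\rho_{kl}\le g_k\theta_{kl}$. This program is feasible. It is bounded because $\theta$ is bounded and the constraint for $m=0$ gives $\omega\ge0$.

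By duality, there are a probability distribution $\pi$ on $\mathcal W$ and nonnegative vectors $\bar z,\bar r,\bar n$ such that

$$V_R=\sum_m\pi_mC(m)+\sum_{kl}(Z_k\bar z_{kl}+R_k\bar r_{kl})$$

and

$$\bar n_{kl}+\bar r_{kl}=\Lambda_{kl},\qquad\sum_m\pi_mm_{kl}+\bar z_{kl}\ge b_{kl}+g_k\bar n_{kl}.\tag{EC.3}$$

Here $\bar r_{kl}=0$ if rejection is forbidden.

We may assume equality in (EC.3). If a class has a surplus, first reduce $\bar z_{kl}$. If a surplus remains, delete each visit of that class from the random workload with a suitable probability. Neither operation increases the cost or changes the visits of another class.

**The mean state.** Fix a class. Set $\bar n_T=\bar n$, and $\bar n_t=0$ for $t<T$. List $I$ in the order in which a patient passes through it:

$$(T-1,0),\dots,(1,0),\ (h,1),\dots,(1,1),\ (h,2),\dots,(1,J-1).$$

In this order, solve

$$\bar x_{tj}=\xi_{tj}+\gamma\,\mathbb E[X'_{tj}](\bar x,\bar n),\tag{EC.4}$$

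where the last term is the linear expression (1). Each entry equals $\xi_{tj}$ plus a fraction of the preceding entry, or of $\bar n$ for the first entry. Hence $\xi_{tj}\le\bar x_{tj}\le\Gamma$.

Applying (EC.1) to $(\bar x,\bar n)$ and then using (EC.3), we obtain

$$\bar v:=\bar n_1+\sum_j\bar x_{1j}=b+g\bar n=\sum_m\pi_mm_{kl}+\bar z.$$

Since $G_j\le J$, we also have $\bar z\le\bar v\le J\Gamma$.

**The random pair.** To *round* a number will mean to choose its floor or ceiling at random so as to preserve its mean. Draw $m$ from $\pi$, and do the following for each class.

1. Obtain $z$, $r$, and the variables $x_{tj}$ and $n_t$ with $t\ge2$ by rounding their barred values.
2. Independently choose one of the variables $n_1$ and $x_{1j}$, $(1,j)\in I$, with probability equal to its barred value divided by $\bar v$. Set it to $m_{kl}+z$ and set the others to zero. If $\bar v=0$, then $m_{kl}+z=0$ almost surely, and we set all of them to zero.
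3. Set $y=r+\sum_tn_t$.

Every variable has its barred value as its mean, and $\mathbb E[y]=\Lambda$. The nurse's workload is $m\in\mathcal W$. Among the $n_t$, only $n_T$ can be nonzero. Thus every state variable is at most

$$(\Gamma+1)+\big((\chi+\chi')/e+J\Gamma+1\big).$$

By (3), the pair $(s,a)$ is feasible, and each state variable can be increased by one without exceeding its bound.

The expected cost of the pair is $V_R$. By (EC.4), the mean of $x-\gamma\mathbb E[X']$ is $\xi$. Every feasible ALP solution therefore satisfies

$$0\le\mathbb E[\Delta(s,a)]=V_R-(\tau\cdot\xi+\rho\cdot\Lambda-\omega).$$

This gives $V\le V_R$ and proves part (a).

### EC.1.3 Step 3

Let $(\eta,\tau,\rho)$ be optimal under the conditions of part (b). By the last display, $\Delta=0$ at every pair in the support of the distribution from Step 2. Fix a class. For every $(t,j)\in I$, some pair in the support has $x_{tj}\ge1$, because $\bar x_{tj}\ge\xi_{tj}>0$.

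If $t\ge2$, changing $x_{tj}$ by $\pm1$ at such a pair preserves feasibility and changes the slack by $\mp(\tau_{tj}-\gamma\tau_{t-1,j})$. Hence $\tau_{tj}=\gamma^{t-1}\tau_{1j}$.

For $(1,j)\in I$, put $\vartheta_j=\tau_{1j}-\gamma p_{j+2}\tau_{h,j+1}$. At a support pair with $x_{1j}\ge1$, moving one patient from $x_{1j}$ to $x_{1j'}$ preserves feasibility and changes the slack by $\vartheta_j-\vartheta_{j'}$. This change is nonnegative for all $j$ and $j'$. Thus all $\vartheta_j$ equal $\theta:=\tau_{1,J-1}\ge0$. Backward induction using (4) now gives $\tau_{tj}=\gamma^{t-1}G_j\theta$. This holds for every class, so (EC.2) applies.

Take a support pair with $x_{1,J-1}\ge1$. Each of the following changes is feasible and cannot make the slack negative.

- Adding one patient to $x_{1,J-1}$ and diverting the visit gives $\theta\le Z$.
- If $R<\infty$, adding one rejected referral gives $\rho\le R$.
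- If $T\ge2$, adding one referral assigned to day $T$ gives $\rho\le g\theta$.
- If $T=1$, replacing one patient in $x_{1,J-1}$ by a referral assigned to day 1 gives $\rho\le g\theta$.

Finally, for $m\in\mathcal W$, consider the state whose only nonzero variables are $x_{1,kl,J_k-1}=m_{kl}$, and divert no visit. The slack of this pair gives $\theta\cdot m\le\omega+C(m)$. Hence $(\theta,\omega)$ is feasible in (5), and

$$V=b\cdot\theta+\Lambda\cdot\rho-\omega\le\sum_{kl}f_{kl}(\theta_{kl})-\omega\le V.$$

Equality holds throughout. Since $\Lambda_{kl}>0$, it follows that $\rho_{kl}=\min\{R_k,g_k\theta_{kl}\}$ for every class. ∎

## EC.2 Proof of Theorem 2

The proof has four steps:

- *Step 1:* Bound the optimum using workloads of a single class.
- *Step 2:* Establish a packing inequality.
- *Step 3:* Check all other workloads, and conclude parts (a) and (b).
- *Step 4:* Construct the extremal instances.

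### EC.2.1 Step 1

Let $\omega\ge0$. The ratio $(\omega+C_{kl}(i))/i$ is nonincreasing for $i\le M_{kl}$. For $i\ge M_{kl}+1$, it equals

$$Ue_k+\frac{\omega+QD_l+U(D_l-\chi)}{i},$$

which is monotone in $i$. Hence $\phi_{kl}(\omega)$ is the minimum of this ratio over all $1\le i\le\bar M_{kl}$.

The constraints of (5) for the empty workload and the single-class workloads therefore imply $\omega\ge0$ and $\theta_{kl}\le\min\{Z_k,\phi_{kl}(\omega)\}$. Scaling the demand by $\mu\le1$ multiplies each $f_{kl}$ by $\mu$ and preserves assumption (3). Theorem 1 thus gives

$$V(\mu)\le\bar V(\mu):=\max_{\omega\ge0}\{\mu\Phi(\omega)-\omega\}.\tag{EC.5}$$

The maximand is concave, with right derivative $\mu N(\omega)-1$. For $\mu=1/\kappa$, its smallest maximizer is $\omega^*$.

### EC.2.2 Step 2

**Lemma EC.1.** *Suppose that a finite list of integers $a_i\ge M$ has at most $\nu$ distinct values and satisfies $\sum_i1/(a_i+1)<1$. Then $\sum_i1/a_i\le\kappa$.*

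*Proof.* Note that $1/\sigma_j-1/(\sigma_j+1)=1/\sigma_{j+1}$. We first prove, by induction on $u$, that for every $j\ge1$ and every list of positive integers with at most $u$ distinct values,

$$\sum_i\frac1{a_i+1}<\frac1{\sigma_j}\quad\Longrightarrow\quad\sum_i\frac1{a_i}\le\frac1{\sigma_j}+\dots+\frac1{\sigma_{j+u-1}}.\tag{EC.6}$$

For $u=1$, the list consists of $w$ copies of some $a$. Then $w\sigma_j<a+1$, so $w/a\le1/\sigma_j$ by integrality.

Let $u\ge2$. The hypothesis forces every entry to be at least $\sigma_j$. If all entries exceed $\sigma_j$, then

$$\sum_i\frac1{a_i}\le\frac{\sigma_j+2}{\sigma_j+1}\cdot\frac1{\sigma_j}=\frac1{\sigma_j}+\frac1{\sigma_{j+1}}.$$

Otherwise, remove an entry equal to $\sigma_j$. The remaining entries satisfy the hypothesis for $j+1$. They all exceed $\sigma_j$, so they take at most $u-1$ values, and the induction hypothesis proves (EC.6).

We now prove the lemma. If $\nu=1$, the list consists of $w\le a$ copies of some $a$, and the claim follows. Let $\nu\ge2$, and let $w\le M$ be the number of entries equal to $M$. There are four cases.

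(i) If $w=0$, then $\sum_i1/a_i\le(M+2)/(M+1)=1+1/\sigma_1$.

(ii) If $w=M$, these entries contribute one. Apply (EC.6) to the others with $j=1$ and $u=\nu-1$.

(iii) If $0<w<M$ and $\nu\ge3$, then

$$\sum_i\frac1{a_i}\le\frac wM+\frac{M+2}{M+1}\Big(1-\frac w{M+1}\Big)=1+\frac1{\sigma_1}+\frac{w}{M(M+1)^2}\le1+\frac1{\sigma_1}+\frac1{\sigma_2}.$$

The last inequality uses $(M-1)(M+2)\le M(M+1)$.

(iv) If $0<w<M$ and $\nu=2$, the other entries are $w'\ge0$ copies of some $a>M$. The hypothesis reads $w'(M+1)<(M+1-w)(a+1)$. By integrality, $w'(M+1)\le(M+1-w)a+M-w$. Therefore

$$\frac wM+\frac{w'}a\le\frac wM+\frac{M+1-w}{M+1}+\frac{M-w}{M(M+1)}=1+\frac1{\sigma_1}.\qquad∎$$

### EC.2.3 Step 3

Fix a nonzero $m\in\mathcal W$ and define

$$\hat\ell=\max\{\ell(m),\chi\},\qquad B=\hat\ell-\max\{D_l:m_{kl}>0\},\qquad a_k=\lfloor B/e_k\rfloor.$$

Since $\hat\ell\ge\chi$, we have $a_k\ge M$. Since $q(m)\ge D_l$ for each region served, we have $\sum_{kl}e_km_{kl}\le B$. Together with $e_k>B/(a_k+1)$, this gives $\sum_{kl}m_{kl}/(a_k+1)<1$. The $a_k$ take at most $\nu$ values, so Lemma EC.1 yields $\sum_{kl}m_{kl}/a_k\le\kappa$.

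If $m_{kl}>0$, then $D_l+a_ke_k\le\hat\ell\le\chi+\chi'$. Thus $a_k\le\bar M_{kl}$ and

$$C_{kl}(a_k)\le Qq(m)+U(\hat\ell-\chi)=C(m).$$

By Step 1, for every $\omega\ge0$,

$$\sum_{kl}m_{kl}\phi_{kl}(\omega)\le\big(\omega+C(m)\big)\sum_{kl}\frac{m_{kl}}{a_k}\le\kappa\big(\omega+C(m)\big).$$

This proves that $(\theta^*,\omega^*)$ is feasible in (5). Concavity and $f_{kl}(0)=0$ give $f_{kl}(\theta/\kappa)\ge f_{kl}(\theta)/\kappa$. The daily value is therefore at least

$$\Phi(\omega^*)/\kappa-\omega^*=\bar V(1/\kappa)\ge V(1/\kappa).$$

If $N(0)\le1$, then $\bar V(\mu)=\mu\Phi(0)$ for all $\mu\le1$. In that case $\bar V(1/\kappa)=\bar V(1)/\kappa\ge V/\kappa$. This proves part (b).

For $\kappa=1$, the same inequalities show that the parameters are optimal and that $V=\bar V(1)$. Under the conditions of Theorem 1(b), each $b_{kl}$ is positive, so each $f_{kl}$ is strictly increasing. Every optimal solution of (5) then has $\theta_{kl}=\min\{Z_k,\phi_{kl}(\omega)\}$ for some maximizer $\omega$ of $\Phi(\omega)-\omega$. This maximizer is unique if $N(\omega^*)<1$. Theorem 1(b) completes the proof of part (a).

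### EC.2.4 Step 4

Fix $\nu$ and $M$, and take $K=\nu$ service types. Put

$$(a_1,\dots,a_\nu)=(M,\sigma_1,\dots,\sigma_{\nu-1}),\qquad m^0=(M,1,\dots,1).$$

Then $\sum_km^0_k/a_k=\kappa$, and telescoping gives $\sum_km^0_k/(a_k+1)=1-1/\sigma_\nu$. Let $e_k=1/(a_k+1)+\epsilon$, where $\epsilon>0$ is small enough that $\lfloor1/e_k\rfloor=a_k$ and $\sum_ke_km^0_k\le1$.

Use the circular grid with $\nu$ rings, and let $D=2\nu$. Set $\chi=D+1$, $\chi'=0$, $Q=1$, $R_k=\infty$, and $Z_k=\zeta e_k$, with $\zeta$ large enough that every $Z_k>D$. Choose distinct regions $l_1,\dots,l_\nu$ in the outer ring. Let $\lambda_{k,l_k}=m^0_k/g_k$, let all other rates be zero, and take $\mathbb E_\alpha[X]=0$ and $\mathbb E_\alpha[Y]=\lambda$.

This instance has the prescribed $\nu$ and $M$. In the outer ring, $\phi_{kl}(\omega)=(\omega+D)/a_k$. Hence $\Phi(0)=\kappa D$ and $N(0)=\kappa$.

A route through two outer regions has length at least $D+1$ and leaves no time for service. No feasible workload therefore contains two classes with positive demand. For any $\omega\ge0$, it is thus feasible to price these classes at $\min\{Z_k,\phi_{kl}(\omega)\}$ and all others at zero. It follows that (EC.5) holds with equality. In particular,

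$$V(\mu)\ge\mu\kappa D,\quad\text{with equality for }\mu\le1/\kappa.\tag{EC.7}$$

*Proof of Theorem 2(c).* Scale the demand of this instance by $1/\kappa$. The scaled instance has $N(0)=1$ and optimal daily value $D$. Scaling once more by $1/\kappa$ gives optimal daily value $D/\kappa$. Formula (10) gives $\omega^*=0$ and daily value $D/\kappa$, so both bounds in part (b) are attained.

Now replace $\kappa$ in (10) by $\kappa'\in[1,\kappa)$. The day price remains zero. The workload that places all of $m^0$ in one outer region is feasible and costs $D$, while its visits are priced at $\kappa D/\kappa'>D$. By (EC.2), an ALP constraint is violated. ∎

*Proof of Proposition 4(c).* Use the unscaled instance, with $\nu\ge2$. The proxy merges $l_1,\dots,l_\nu$, so its objective is $\theta\cdot m^0-\omega\le C(m^0)=D$. Proposition 4(a) and (EC.7) give

$$V^{\rm 1D}=D=V(1/\kappa)<V(\mu)\qquad\text{for all }\mu>1/\kappa.$$

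On the other hand, (EC.5) is an equality here. Taking $\omega=\min_kZ_k-D$ gives $V\ge\kappa(\omega+D)-\omega$. Since $\kappa>1$, this tends to infinity with $\zeta$. ∎
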